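# How close gossip estimation and classification come to centralized maximum likelihood in sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A network of $N$ sensors observes a common scalar in noise, and a fraction $p$ of the sensors adds a known offset, normalized to one. Chiuso, Fagnani, Schenato and Zampieri showed that, for Gaussian noise, their gossip classifier disagrees with the centralized maximum likelihood (ML) classifier on $o(N)$ sensors, under two conditions that they checked numerically. We prove these conditions for every $0<p<1/2$ and every noise level, and we replace $o(N)$ by $O(1)$. For $p\le1/2$, the number of disagreements is bounded in probability if and only if $\sqrt N\,p(1-2p)\to\infty$. In that regime, if $p$ converges, we identify the limit law, its tail exponent and its atom at zero, which is smaller than one. We also give a gossip algorithm for arbitrary $p$ that stores $O(m)$ numbers per node. In the limit of many iterations it returns exactly the ML solution with probability at least $1-Ce^{-cm}$, uniformly in $N$. The results hold for every continuous, even, strictly unimodal noise density with an exponential moment, with ML read as least squares. If the density equals one at the origin, the uniform statements require $p$ to stay away from $0$ and $1$.

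## I. INTRODUCTION

Gossip protocols let a network compute averages and ranks through pairwise exchanges [1], [2], [3]. They solve an estimation problem directly when its solution is a function of a few averages. This is no longer so when each sensor must also infer a discrete property of its own, such as being faulty. The likelihood then has local optima, and it is unclear whether a rule built from local quantities finds the global one.

A basic instance was studied by Chiuso, Fagnani, Schenato and Zampieri [4]. Sensor $i$ measures

$$y_i=\theta+T_i+v_i,\qquad i=1,\dots,N, \tag{1}$$

where $\theta\in\mathbb R$ is common to all sensors, $T_i\in\{0,1\}$ is the class of the sensor, and $v_i$ is noise. In the approximate maximum likelihood (AML) estimator of [4], each sensor chooses its class from its own measurement, its rank and the network average. Let $D_N$ be the number of sensors that AML and ML classify differently. The main result of [4] (Corollary 12 and equation (28) there) states that, for Gaussian noise, $\mathbb P(D_N>\delta N)$ is exponentially small for each $\delta>0$. It assumes two properties of a limit cost function, which are supported there by numerical evidence and a small noise analysis. To our knowledge they have remained unproved.

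Later work has addressed related models. Fagnani, Fosson and Ravazzi [5] treat classes that differ in variance. Their consensus algorithm converges to a local maximum of the likelihood, and its classification error rate has the same limit as that of ML. Zhou et al. [6] consider defective sensors that observe pure noise, and obtain guarantees at high signal-to-noise ratio. The distributed clustering method of Kar and Swenson [7] converges to generalized Lloyd minima. In the centralized setting, split points of one-dimensional samples are studied in [8], [9], and the asymptotic bias of classification ML in [10]. These works do not count the labels on which a decentralized solution differs from the global optimum.

We determine this count for (1). Let $p$ be the fraction of sensors with $T_i=1$. Under the assumptions of Section II, which cover Gaussian noise (with $p$ kept away from $0$ and $1$ at one critical variance), we prove the following.

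1. The two conditions of [4] hold whenever $0<p<1/2$.
2. For $p\le 1/2$, $D_N$ is bounded in probability if and only if $\sqrt N\,p(1-2p)\to\infty$. We give a finite-sample tail bound with the best possible exponent.
3. In that regime, if $p$ converges, $D_N$ has a limit law and $\mathbb P(D_N=0)\to(1-\rho)e^\rho<1$, for an explicit $\rho\in(0,1)$.
4. A modified gossip algorithm, with $2m+2$ additional averages, yields the ML solution itself with probability at least $1-Ce^{-cm}$. It does not require $p<1/2$, and the constants do not depend on $N$.

The reduction of ML to a search over ranks is taken from [4]. Poisson approximation of an empirical distribution function near a crossing is also a known idea: Nair, Shepp and Klass [11] used it to count crossings of a fixed curve. Here the curve depends on the sample mean, which shifts it by order $\sqrt N$ ranks, and we need bounds that are uniform in $N$ and $p$. A conditioning argument deals with this dependence.

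Section II fixes the model and Section III describes the two decentralized estimators. Section IV states the results on their limit behavior, and Section V concludes. All proofs are in the Appendix.

## II. THE MODEL

In (1), $N\ge2$ and the vector $T$ is deterministic and arbitrary. We write

$$p:=\frac1N\sum_iT_i,\qquad \kappa:=p(1-2p),\qquad \bar y:=\frac1N\sum_iy_i ,$$

and $p$ may vary with $N$. The $v_i$ are independent, with a common density $\phi$ and distribution function $\Phi$. Throughout the paper we assume:

**(H)** $\phi$ is even, continuous and strictly decreasing on $[0,\infty)$, and $\mathbb E\,e^{t|v_1|}<\infty$ for some $t>0$.

Gaussian, Laplace and logistic densities of any scale satisfy (H). Uniform statements refer to the following set of fractions:

$$\mathcal P:=\begin{cases}[0,1]&\text{if }\phi(0)\ne1,\\ [p_0,1-p_0]&\text{if }\phi(0)=1,\end{cases}$$

where $p_0\in(0,1/2)$ is fixed but arbitrary. For Gaussian noise the second case occurs only at $\sigma=(2\pi)^{-1/2}$. Unless stated otherwise, positive constants $C,c$ depend only on $\phi$ and $\mathcal P$, and may change from line to line.

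### A. The maximum likelihood estimator

The centralized estimator is

$$(\hat\theta^{ML},\hat T^{ML}):=\operatorname*{argmin}_{\theta\in\mathbb R,\;T\in\{0,1\}^N}\ \sum_i(y_i-\theta-T_i)^2. \tag{2}$$

This is maximum likelihood for Gaussian noise. We keep the name for other densities, where it is least squares.

Let $y_{[1]}<\dots<y_{[N]}$ be the ordered measurements, and let $o_i$ be the rank of $y_i$. Put

$$G_j:=N\Big(y_{[j]}-\bar y+\frac12\Big)-j+\frac12,\qquad S_k:=\sum_{j\le k}G_j ,$$

so that $S_0=S_N=0$. Among labelings with $k$ zeros, the best one gives the zeros to the $k$ smallest measurements. After minimization over $\theta$, its cost is $\sum_i(y_i-\bar y)^2+2S_k/N$. Therefore

$$K:=\operatorname*{argmin}_{1\le k\le N}S_k,\qquad \hat T^{ML}_i=\mathbf 1\{o_i>K\},\qquad \hat\theta^{ML}=\bar y-1+\frac KN. \tag{3}$$

Omitting $k=0$ only resolves the tie between the two constant labelings. Almost surely $S_1,\dots,S_N$ are distinct and all $G_j$ are nonzero, because the relevant differences are nonconstant affine functions of the ordered sample. We ignore the exceptional null set. Minimality gives

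$$G_K<0,\qquad G_{K+1}>0\ \text{ if }K<N. \tag{4}$$

We also need a description by thresholds. Let

$$\Lambda(x):=|\{i:y_i\le x\}|,\qquad Y(x):=N\Big(x-\bar y+\frac12\Big)-\Lambda(x).$$

Minimizing (2) over $T$ first shows that $\hat x:=\hat\theta^{ML}+1/2$ is a global minimizer of

$$L(x):=\frac12\sum_i\Big(|y_i-x|-\frac12\Big)^2 .$$

Away from the measurements $L'=Y$, and at each measurement $Y$ jumps down by one. Hence $\hat x$ is not a measurement, and

$$Y(\hat x)=0,\qquad \hat T_i^{ML}=\mathbf 1\{y_i>\hat x\},\qquad G_j=Y(y_{[j]})+\tfrac12=Y(y_{[j]}-)-\tfrac12. \tag{5}$$

## III. TWO DECENTRALIZED ESTIMATORS

### A. Averaging, ranking and the AML estimator

The communication model is that of [4]. Nodes know $N$ and carry identifiers $1,\dots,N$. The graph is undirected and connected. At each iteration one edge is drawn, independently of the past and of the data, and every edge has positive probability.

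We use two known primitives. Under *gossip averaging*, the endpoints of the edge replace their values by their mean, and all values converge almost surely to the initial average [1]. Under *gossip ranking*, each node stores a fixed number of scalars and almost surely holds its rank $o_i$ from some finite time on ([2]; [4, Theorem 3]).

In our notation, the estimator defined in [4, eq. (13)] is

$$\hat T_i^{AML}:=\mathbf 1\{G_{o_i}>0\text{ and }o_i>N/2\},\qquad \hat\theta^{AML}:=\bar y-\frac1N\sum_i\hat T_i^{AML}.$$

It can be computed with these primitives [4, Proposition 4]. With $D_N:=\sum_i|\hat T^{AML}_i-\hat T^{ML}_i|$, we have

$$N|\hat\theta^{AML}-\hat\theta^{ML}|\le D_N .$$

### B. An estimator based on a short list of cuts

Since $\sum_jG_j=0$, the ranks

$$A:=\min\{j:G_j>0\},\qquad B:=\max\{j:G_j<0\}$$

exist, and (4) gives $A-1\le K\le B$. The interval between them can contain a positive fraction of the network. We shall see, however, that $K$ is close to one of its ends. For an integer $m\ge0$, let

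$$\mathcal K_m:=\big(\{A-1,\dots,A-1+m\}\cup\{B-m,\dots,B\}\big)\cap\{1,\dots,N\}.$$

Define $(\hat\theta^{(m)},\hat T^{(m)})$ by (3), with the minimum restricted to $\mathcal K_m$. Each $S_k/N$ is a network average, which suggests the following procedure.

---
**Algorithm 1** Gossip estimation and classification with a short list

**Require:** measurements $y_i$, list parameter $m$, stage length $M$.

1. Run gossip averaging and ranking for $M$ iterations. Node $i$ obtains estimates $x_i$ of $\bar y$ and $rk_i$ of $o_i$. It sets $\hat G_i=N(y_i-x_i+1/2)-rk_i+1/2$.
2. Node $i$ sets $A_i=rk_i$ if $\hat G_i>0$, and $A_i=N$ otherwise. It sets $B_i=rk_i$ if $\hat G_i<0$, and $B_i=1$ otherwise. For $M$ iterations, the endpoints of the selected edge keep the smaller $A$-value and the larger $B$-value.
3. Node $i$ forms the vector with entries $\hat G_i\mathbf 1\{rk_i\le k\}$, for $k=A_i-1,\dots,A_i-1+m,\ B_i-m,\dots,B_i$. Run gossip averaging on these vectors for $M$ iterations.
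4. Among its listed $k$ in $\{1,\dots,N\}$, node $i$ picks the one with the smallest entry and calls it $K_i$. It outputs $\hat T_i=\mathbf 1\{rk_i>K_i\}$ and $\hat\theta_i=x_i-1+K_i/N$.
---

*Proposition 1:* For almost every data vector, as $M\to\infty$, the outputs $(\hat\theta_i,\hat T_i)$ of Algorithm 1 converge in probability to $(\hat\theta^{(m)},\hat T_i^{(m)})$ for all $i$.

*Remark 2:* The algorithm uses neither $\phi$ nor $p$. One could always obtain ML by computing all $N$ averages $S_k/N$. The issue is how few of them suffice.

## IV. THE LIMIT BEHAVIOR

All the estimators commute with translations of the data, so from now on $\theta=0$. Put

$$F(x):=(1-p)\Phi(x)+p\Phi(x-1),\qquad f:=F',$$

$$g(x):=x-p+\tfrac12-F(x)=\mathbb E\,Y(x)/N,\qquad \mathcal L(x):=\int_0^xg .$$

### A. The analysis of the limit cost

The limit cost of [4, eq. (24)] is

$$\mathcal F(\omega):=-\omega^2+\omega+2p\omega-2\int_{1-\omega}^1F^{-1}(t)\,dt,\qquad \omega\in[0,1].$$

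The two conditions assumed in [4, Corollary 12] are:

- (a) $\min_{[0,1/2]}\mathcal F<\min_{[1/2,1]}\mathcal F$;
- (b) $\mathcal F$ has exactly one local minimum point in $[0,1/2]$.

We avoid the quantile function by working with $g$. The function $h(x):=x+1/2-\Phi(x)$ is odd and is strictly convex on $[0,\infty)$, and

$$g(x)=(1-p)h(x)-p\,h(1-x). \tag{6}$$

Let $a$ be the largest zero of $h$. Then $0\le a<1/2$, since $h(0)=0$ and $h(x)>x-1/2$.

*Lemma 3:* For $0\le p\le1/2$, $g$ has exactly one zero $\tau$ in $[a,1/2]$, and $\tau$ is continuous in $p$. Moreover:

(i) If $p>0$, then $g<0$ on $[0,\tau)$, $g>0$ on $(\tau,\infty)$, $g'(\tau)>0$, and $\tau$ is the only global minimizer of $\mathcal L$. If $p=0$, the global minimizers are $\pm a$. They are the extreme zeros of $g$, and $g'(\pm a)>0$ unless $\phi(0)=1$.

(ii) There are $c_0\in(0,h(1/2)]$ and $c_1>0$ such that, for all $p\in\mathcal P\cap[0,1/2]$,

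$$g'(\tau)\ge c_0,\qquad F(\tau)-\tfrac12=\tau-p\ge c_1\kappa,\qquad |g(x)|\ge c_0\min\{|x-\tau|,\kappa\}\quad(x\ge0).$$

*Proposition 4:* Conditions (a) and (b) hold for every $0<p<1/2$ and every density satisfying (H). The unique global minimizer of $\mathcal F$ is $\bar\omega=p+1/2-\tau\in(p,1/2)$, and $\mathcal F''(\bar\omega)>0$.

### B. The concentration results

Let $N_q$ and $\Lambda_q$ be the size and the counting function of class $q\in\{0,1\}$, and let $\bar v$ be the average noise. Define

$$e_N:=|\bar v|+\frac1N\sum_{q=0,1}\sup_x|\Lambda_q(x)-N_q\Phi(x-q)| .$$

By (5),

$$\sup_x|Y(x)/N-g(x)|\le e_N,\qquad |G_j/N-g(y_{[j]})|\le e_N. \tag{7}$$

The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [12] states that the empirical distribution function of $n$ i.i.d. variables deviates from the true one by more than $t$, in supremum norm, with probability at most $2e^{-2nt^2}$. Together with Chernoff's bound for $\bar v$, it gives

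$$\mathbb P(e_N\ge t)\le Ce^{-cNt^2},\qquad 0<t\le1. \tag{8}$$

Put $I(\rho):=\rho-1-\log\rho$. We shall also use the following form of Chernoff's bound. If $V$ is Poisson, or a sum of independent indicators, and $\mathbb EV\le\rho n$ with $\rho<1$, then

$$\mathbb P(V\ge n)\le e^{-nI(\rho)}. \tag{9}$$

Call a pair of ranks $j<j'$ an *inversion* if $G_j>0>G_{j'}$. Its length is $j'-j+1$. For an interval $J$, let $R(J)$ be the greatest length of an inversion with $y_{[j]},y_{[j']}\in J$, or zero if there is none. The next lemma is the main probabilistic estimate.

*Lemma 5:* Fix $\bar\rho<1$ and $\varepsilon>0$. Let $p\in[0,1]$, let $J\subset[-1,2]$ be a closed interval on which $f\le\bar\rho$, and let $\tau_J$ minimize $|g|$ on $J$. Then, for all $N$ and $k\ge1$,

$$\mathbb P(R(J)\ge k)\le Ce^{-(I(f(\tau_J))-\varepsilon)k}+Ce^{-cN},$$

where $C,c$ depend only on $\phi,\bar\rho,\varepsilon$.

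Inversions near $\tau$ account for all the disagreements between AML and ML.

*Lemma 6:* There is $r_0\in(0,1]$ with the following property. Let $p\in\mathcal P\cap(0,1/2)$, $0<r\le r_0\kappa$ and $e_N<c_0r$. Then:

(i) $|\hat x-\tau|<r$;

(ii) $\hat T_i^{AML}=\mathbf 1\{y_i>\tau-r\text{ and }G_{o_i}>0\}$, and $G_j>0$ whenever $y_{[j]}\ge\tau+r$;

(iii) $D_N\le R([\tau-r,\tau+r])$.

### C. The distance from the centralized solution

For $\rho\in(0,1)$, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate $\rho$ on $(0,\infty)$. Put

$$X_n:=\Gamma_n-n+1,\qquad K_\rho:=\operatorname*{argmin}_{k\ge0}\sum_{n\le k}X_n,$$

$$\mathcal D_\rho:=|\{n\le K_\rho:X_n>0\}|+|\{n>K_\rho:X_n<0\}| .$$

These variables are almost surely well defined and finite, because $X_n\to+\infty$.

*Proposition 7:* We have

$$\mathbb P(\mathcal D_\rho=0)=(1-\rho)e^\rho,\qquad \lim_{k\to\infty}\frac1k\log\mathbb P(\mathcal D_\rho\ge k)=-I(\rho).$$

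For $p\in\mathcal P\cap[0,1/2]$, let $\rho(p):=f(\tau)=1-g'(\tau)$. By Lemma 3, this function is continuous and takes values in $(0,1-c_0]$. We can now state the main result.

*Theorem 8:* Assume (H), $p\in\mathcal P$ and $p\le1/2$.

(i) For every $\varepsilon>0$ there are $C,c>0$, depending only on $\phi,\mathcal P,\varepsilon$, such that for all $N$, $T$ and $k\ge1$,

$$\mathbb P(D_N\ge k)\le Ce^{-(I(\rho(p))-\varepsilon)k}+Ce^{-cN\kappa^2}.$$

(ii) If $p\to p_\infty$ and $\sqrt N\kappa\to\infty$, then $D_N$ converges in law to $\mathcal D_\rho$ with $\rho=\rho(p_\infty)$. In particular,

$$\mathbb P(\hat T^{AML}=\hat T^{ML})\to(1-\rho)e^\rho<1 .$$

(iii) For every $b>0$ there is $\beta>0$ such that, for all large $N$, $\sqrt N\kappa\le b$ implies $\mathbb P(D_N\ge\sqrt N)\ge\beta$.

Consequently, $D_N$ is bounded in probability if and only if $\sqrt N\,p(1-2p)\to\infty$.

By (ii) and Proposition 7, the exponent in (i) cannot be increased beyond $I(\rho)$.

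For comparison with [4], let $p\to p_\infty\in(0,1/2)$, with Gaussian noise of any variance. Since $D_N\le N$, part (i) gives $\mathbb P(D_N\ge k)\le Ce^{-ck}$ for all $k$ and all large $N$, with constants that now depend on $p_\infty$ as well. The conclusion of [4] is the case $k=\delta N$, and it now needs no further hypothesis. In addition, $\mathbb ED_N=O(1)$ and $\mathbb E|\hat\theta^{AML}-\hat\theta^{ML}|=O(1/N)$. For the values $p=\sigma=0.3$ simulated in [4], the formulas give $\tau\approx0.47$ and $\rho\approx0.36$. The limiting probability of exact agreement is then about $0.92$.

Theorem 8 shows two limitations of AML. It misses the ML solution with a probability that does not vanish, and its error is unbounded near $p=0$ and $p=1/2$. The estimator of Section III-B removes both.

*Theorem 9:* Assume (H). There are $C,c>0$ such that, for all $N$, all $m\ge0$ and all $T$ with $p\in\mathcal P$,

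$$\mathbb P\big((\hat\theta^{(m)},\hat T^{(m)})\ne(\hat\theta^{ML},\hat T^{ML})\big)\le Ce^{-cm}.$$

When $\phi(0)\ne1$, this covers every $T\in\{0,1\}^N$. A failure probability $\delta$ thus requires $O(\log(1/\delta))$ numbers per node, whatever the size of the network.

*Remark 10:* These results concern agreement with (2), which is itself biased. For fixed $p\in(0,1/2)$, Lemma 6 and (8) show that $\hat\theta^{ML}-\theta\to\tau-1/2<0$ in probability. This is an instance of the phenomenon described in [10].

## V. CONCLUSIONS

The conditions behind the convergence theorem of [4] hold for all $0<p<1/2$ and all noise densities satisfying (H). For $p\in\mathcal P\cap[0,1/2]$, the AML estimator differs from ML on a bounded number of sensors precisely when $\sqrt N\,p(1-2p)\to\infty$. Comparing a few cuts near the two extreme sign changes recovers ML exactly with high probability, uniformly over $\mathcal P$.

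We have not bounded the number of gossip iterations, and we have not treated an unknown offset. The case $\phi(0)=1$ with $p$ tending to $0$ or $1$, where the minimum of the limit cost degenerates, also remains open.

## APPENDIX

*Proof of Proposition 1.* After stage 1, the ranks are correct with probability tending to one, and $\hat G_i\to G_{o_i}\neq0$ in probability. So the inputs of stage 2 are correct with probability tending to one. The extreme values spread through a connected graph in an almost surely finite time. Hence, with probability tending to one, $A_i=A$ and $B_i=B$ for all $i$ after stage 2.

Averaging does not increase the supremum norm of an input error. Thus the entries after stage 3 converge in probability to the numbers $S_k/N$. These are distinct for $1\le k\le N$, and the claim follows. ∎

*Proof of Lemma 3.* By strict convexity, $h\le0$ on $[0,a]$, while $h>0$ and $h'>0$ on $(a,\infty)$. If $a>0$ then $h'(a)>0$, and if $a=0$ then $h'(a)=1-\phi(0)\ge0$. So $h'(a)>0$ unless $\phi(0)=1$. Put

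$$\mu(p):=(1-p)h'(a)+p\,h'(1/2).$$

From (6) we obtain

$$\begin{aligned}
g(x)&\le-p\,h(1/2)&&\text{on }[0,a],\\
g'(x)&=(1-p)h'(x)+p\,h'(1-x)\ge\mu(p)&&\text{on }[a,1/2],\\
g(x)&>(1-2p)h(1/2)=g(1/2)&&\text{on }(1/2,\infty).
\end{aligned}\tag{A.1}$$

For the last line, when $x\le1$ use $h(1-x)\le h(1/2)<h(x)$. When $x>1$ use $g(x)>1/2-p$ and $h(1/2)<1/2$.

Thus $g(a)\le0\le g(1/2)$, and $g'>0$ on $(a,1/2]$. This gives the existence, uniqueness and continuity of $\tau$. The sign assertions in (i) follow from (A.1).

Let $p>0$. For $0<t\le1$, the oddness of $h$ and its convexity on $[0,2]$ give

$$-\int_{-t}^tg=p\int_{-t}^th(1-x)\,dx\ge2tp\,h(1). \tag{A.2}$$

A global minimizer of $\mathcal L$ exists and is a zero of $g$, so it exceeds $-1/2$. By (A.2) it is not negative. Hence it is $\tau$. If $p=0$, then $g=h$ and the assertions are immediate.

For (ii), note that $\mu$ is continuous and positive on $\mathcal P\cap[0,1/2]$. Let $c_0$ be the smaller of its minimum there and $h(1/2)$. Since $\kappa\le\min\{p,1-2p\}$, the first and third inequalities follow from (A.1).

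The identity $F(\tau)-1/2=\tau-p$ restates $g(\tau)=0$. The remaining inequality is trivial when $\kappa=0$, so let $0<p<1/2$. The function $u(x):=(\Phi(x)-1/2)/x$ has a continuous negative derivative on $(0,\infty)$. Therefore

$$-g(p)=F(p)-\tfrac12=p(1-p)\big(u(p)-u(1-p)\big)\ge\frac p2\big(u(\tfrac12)-u(1-p)\big)\ge c_1\kappa ,$$

with $c_1:=\frac14\min_{[1/2,1]}|u'|$. Hence $\tau>p$ and $F(\tau)-1/2\ge c_1\kappa$. ∎

*Proof of Proposition 4.* Write $\omega=1-F(x)$. Differentiation gives $\mathcal F'(\omega)=-2g(x)$. If $\omega\le1/2$ then $x\ge0$, because $F(0)\le1/2$. By Lemma 3, $\mathcal F$ is strictly decreasing on $[0,\bar\omega]$ and strictly increasing on $[\bar\omega,1/2]$, where $\bar\omega=1-F(\tau)=p+1/2-\tau$. Since $p<\tau<1/2$, we have $p<\bar\omega<1/2$. This proves (b). Also $\mathcal F''(\bar\omega)=2g'(\tau)/f(\tau)>0$.

Since $f=1-g'$, another differentiation shows that

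$$\mathcal F(1-F(x))=2\mathcal L(x)-g(x)^2+\text{const}.$$

The function $\mathcal F$ is continuous on $[0,1]$, and $\mathcal F'$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$. So its global minimizers are interior and correspond to zeros of $g$. At these zeros $\mathcal F=2\mathcal L+\text{const}$. By Lemma 3, $\bar\omega$ is the only global minimizer, which proves (a). ∎

The next lemma separates the sample mean from the positions of the measurements in a short window. Fix

$$x_0\in[-1,2],\qquad 0<r\le w\le1,\qquad \ell\in\mathbb R,\qquad W:=(x_0-w,\,x_0+2w].$$

Let $\mathcal H$ be the $\sigma$-field generated by the set $\{i:y_i\in W\}$ and by the measurements outside $W$. Put

$$\tilde y:=\mathbb E[\bar y\mid\mathcal H],\qquad Z:=N(\bar y-\tilde y),\qquad \tilde Y(x):=Y(x)+Z=N(x-\tilde y+\tfrac12)-\Lambda(x).$$

Let $s$ be the first $x\in[x_0-r,x_0+w]$ with $\tilde Y(x)\ge\ell$, and set $s=x_0+w$ if there is none. Let $\mathcal H_s$ be generated by $\mathcal H$, by $s$, and by the indices and values of the measurements in $W\cap(-\infty,s]$. Write $\operatorname{osc}$ for the modulus of continuity of $\phi$.

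*Lemma 11:* The following hold with constants depending only on $\phi$.

(i) For $z>0$, $\ \mathbb P(|Z|>z,\ e_N\le w)\le2\exp(-cz^2/(Nw^3))$.

(ii) Given $\mathcal H_s$, the measurements in $(s,x_0+2w]$ are independent, with densities bounded by $C/w$. The sum of these densities is $N\lambda(x)$, where $\lambda$ is $\mathcal H_s$-measurable and

$$|\lambda(x)-f(x_0)|\le Ce_N/w+\operatorname{osc}(2w),\qquad s<x\le x_0+2w .$$

*Proof.* Given $\mathcal H$, the $n$ measurements in $W$ are independent, and $Z$ is their centered sum. Each ranges over an interval of length $3w$. Hoeffding's inequality [13] gives

$$\mathbb P(|Z|>z\mid\mathcal H)\le2\exp\big(-2z^2/(9nw^2)\big).$$

On $\{e_N\le w\}$ we have $n\le(3\phi(0)+2)Nw$. This proves (i).

The function $\tilde Y$ is right-continuous and jumps only downwards. So $\tilde Y(s)=\ell$ unless $s$ is an endpoint of $[x_0-r,x_0+w]$. Given $\mathcal H$, therefore, $s$ ranges over a countable set, namely these endpoints and the points with $N(x-\tilde y+1/2)-\ell\in\mathbb Z$. For each such $x$, the event $\{s=x\}$ is determined by the measurements in $W$ that do not exceed $x$. Conditioning on these measurements leaves the others independent. On $(s,x_0+2w]$, a remaining measurement of class $q$ has density

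$$\phi(x-q)/P_q,\qquad P_q:=\int_s^{x_0+2w}\phi(t-q)\,dt\ge w\,\phi(4).$$

Let $n_q$ be the number of remaining measurements of class $q$. Then $N\lambda(x)=\sum_qn_q\phi(x-q)/P_q$ and $\sum_q|n_q-N_qP_q|\le2Ne_N$. Hence $|\lambda(x)-f(x)|\le2\phi(0)e_N/(w\phi(4))$. Finally, $|f(x)-f(x_0)|\le\operatorname{osc}(2w)$. ∎

*Proof of Lemma 5.* Write $x_0=\tau_J$ and $\rho=f(x_0)\in[\phi(2),\bar\rho]$. We may assume $\varepsilon\le I(\bar\rho)/2$. We shall choose $\eta\in(0,1-\bar\rho)$ and then $\delta\in(0,1)$, both small and depending only on $\phi,\bar\rho,\varepsilon$.

First let $k\le\delta N$. Use Lemma 11 with

$$r=w=(k/N)^{2/5},\qquad z=\eta k,\qquad \ell=-z,$$

and let $\Omega:=\{e_N<\eta w,\ |Z|\le z\}$. We have

$$Nw^2=\frac{k^2}{Nw^3}=k(N/k)^{1/5}\ge k\delta^{-1/5}.$$

So (8) and Lemma 11(i) give

$$\mathbb P(\Omega^c)\le C\exp(-c\eta^2\delta^{-1/5}k). \tag{A.3}$$

Suppose that $\Omega$ occurs and that $(j,j')$ is an inversion in $J$ of length at least $k$. On $J$ we have $g'\ge1-\bar\rho>\eta$. By the choice of $x_0$, it follows that $g\le-\eta w$ on $J\cap(-\infty,x_0-w]$ and $g\ge\eta w$ on $J\cap[x_0+w,\infty)$. Thus (7) implies

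$$x_0-w<y_{[j]}<y_{[j']}<x_0+w .$$

By (5), $\tilde Y(y_{[j]}-)>\ell$ and $\tilde Y(y_{[j']})<z$. The first inequality gives $s<y_{[j]}$ and $\tilde Y(s)\ge\ell$. Put $n:=j'-\Lambda(s)$, so that $n\ge k$. Then

$$N(y_{[j']}-s)=\tilde Y(y_{[j']})-\tilde Y(s)+n\le n+2z\le(1+2\eta)n .$$

Hence, for some $n\ge k$, the set $W\cap(s,\,s+(1+2\eta)n/N]$ contains at least $n$ measurements. Call this event $E_n$.

If $\delta$ is so small that $\operatorname{osc}(2\delta^{2/5})\le\eta$, Lemma 11(ii) shows that $\Omega$ is contained in the $\mathcal H_s$-measurable event $\{\sup\lambda\le\rho+C'\eta\}$. Here $C'$ depends only on $\phi$. On the latter event, (9) gives

$$\mathbb P(E_n\mid\mathcal H_s)\le e^{-nI(\rho')},\qquad \rho':=(1+2\eta)(\rho+C'\eta),$$

provided $\rho'<1$. Choose $\eta$ so that $\rho'<1$ and $I(\rho')\ge I(\rho)-\varepsilon$ for all $\rho\in[\phi(2),\bar\rho]$. Then choose $\delta$ so that, in addition, $c\eta^2\delta^{-1/5}\ge I(\phi(2))$ in (A.3). Summing over $n\ge k$ yields

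$$\mathbb P(R(J)\ge k)\le Ce^{-(I(\rho)-\varepsilon)k},\qquad k\le\delta N .$$

For $k>\delta N$, apply this bound at $\lfloor\delta N\rfloor$ to obtain $Ce^{-cN}$. The case $N<1/\delta$ is absorbed in $C$. ∎

*Proof of Lemma 6.* Take $r_0\le\min\{1,\ c_1/(\phi(0)+c_0)\}$. Then $r\le\kappa\le p<\tau$, and $e_N<p\,h(1/2)<p/2$. By Lemma 3 and (7), $Y$ is negative on $[0,\tau-r]$ and positive on $[\tau+r,\infty)$. The same holds for $G_j$ when $y_{[j]}$ lies in these intervals.

(i) We have $\bar y\ge p-e_N>0$, so $Y(\hat x)=0$ gives $\hat x>-1/2$. For $0<t\le1$, (A.2) and (7) give

$$L(-t)-L(t)\ge2tN\big(p\,h(1)-e_N\big)>0 .$$

Hence $\hat x\ge0$, and the signs of $Y$ force $|\hat x-\tau|<r$.

(ii) If $y_i<0$ and $o_i>N/2$, then $G_{o_i}\le N(y_i-\bar y)<0$. If $0\le y_i\le\tau-r$, then $G_{o_i}<0$. So all nodes with $y_i\le\tau-r$ have AML label zero. Moreover,

$$\Lambda(\tau-r)/N\ge F(\tau)-\phi(0)r-e_N>\tfrac12+c_1\kappa-(\phi(0)+c_0)r\ge\tfrac12 .$$

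So all other nodes satisfy $o_i>N/2$, and their label is decided by the sign of $G_{o_i}$.

(iii) Suppose $D_N\ge1$. Let $j$ be the smallest rank in $\{1,\dots,K\}$ with AML label one, or $K+1$ if there is none. Let $j'$ be the largest rank above $K$ with AML label zero, or $K$ if there is none. All disagreements lie in $[j,j']$. By (4), (i) and (ii), we have $G_j>0>G_{j'}$, $y_{[j]}>\tau-r$ and $y_{[j']}<\tau+r$. Thus $(j,j')$ is an inversion in $[\tau-r,\tau+r]$. ∎

*Proof of Proposition 7.* Let $\Pi(t):=|\{n:\Gamma_n\le t\}|$. Since $X_1>0$, we have $\mathcal D_\rho=0$ exactly when all $X_n$ are positive. Equivalently, $\Pi(n)\le n$ for all integers $n\ge1$. Call the probability of this event $q_\rho$.

The ballot theorem [14] states that

$$\mathbb P\big(\Pi(n)<n\text{ for }1\le n\le l\ \big|\ \Pi(l)\big)=(1-\Pi(l)/l)_+ .$$

Taking expectations and letting $l\to\infty$ gives $\mathbb P(\Pi(n)<n\text{ for all }n\ge1)=1-\rho$. This event requires $\Pi(1)=0$, and then $\Pi(n+1)-\Pi(1)\le n$ for all $n$. So $1-\rho=e^{-\rho}q_\rho$.

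If $\mathcal D_\rho\ge k$, then $X_n<0$, and hence $\Pi(n)\ge n$, for some $n\ge k$. By (9), this has probability $O(e^{-kI(\rho)})$.

For the lower bound, let $\xi_n:=\Gamma_n-\Gamma_{n-1}$ with $\Gamma_0=0$. For large $k$ put $b=\lceil k^{9/10}\rceil$, $u=\lceil k^{2/3}\rceil$ and $n_1=b+3u+1$. We impose three conditions.

1. $\xi_1\in[b,b+1]$, and $\xi_n\le1/k$ for $2\le n\le n_1$. This has probability $e^{-O(b\log k)}$. It gives $b-n+1\le X_n\le b-n+3$ for $n\le n_1$.
2. $|X_n-X_{n_1}|\le u$ for $n_1<n\le n_1+k$. For spacings of rate one, Kolmogorov's inequality shows that this has probability at least $1-k/u^2\to1$. On this event the likelihood ratio of rate $\rho$ to rate one is at least $\rho^ke^{(1-\rho)(k-u)}\ge e^{-kI(\rho)-u}$.
3. $X_n>0$ for all $n>n_1+k$. Given the first two conditions, $X_{n_1+k}\ge-4u$. By lack of memory, the conditional probability is at least $e^{-\rho(4u+1)}q_\rho$.

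The three conditions hold together with probability at least $e^{-kI(\rho)-o(k)}$. When they hold, the first $b$ terms $X_n$ are positive and sum to at least $b^2/2$. The negative terms have total modulus at most $4u(3u+1+k)=o(b^2)$. Hence $K_\rho=0$. The $k$ terms in the second condition are negative, so $\mathcal D_\rho\ge k$. ∎

*Proof of Theorem 8(i).* The bound is trivial if $\kappa=0$. Otherwise, decrease $r_0$ so that $\operatorname{osc}(r_0)\le c_0/2$, and take $r=r_0\kappa$. Then $f\le1-c_0/2$ on $J=[\tau-r,\tau+r]$, and $\tau_J=\tau$. By Lemma 6,

$$\mathbb P(D_N\ge k)\le\mathbb P(R(J)\ge k)+\mathbb P(e_N\ge c_0r_0\kappa).$$

Apply Lemma 5 and (8). ∎

*Proof of Theorem 8(ii).* Use Lemma 11 with

$$x_0=\tau,\quad w=N^{-2/5},\quad r=\min\{w,r_0\kappa\},\quad z=N^{-1/20},\quad \ell=\tfrac12-z .$$

We have $\sqrt N\,r\to\infty$ and $z^2/(Nw^3)\to\infty$. So the event

$$\Omega_N:=\{e_N<c_0r/2,\ e_N\le N^{-9/20},\ |Z|\le z\}$$

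has probability tending to one. On $\Omega_N$, Lemma 6 applies, and $\sup|\lambda-\rho|$ is bounded by a deterministic sequence tending to zero.

On $\Omega_N$, for large $N$,

$$\tilde Y(\tau-r)<z<\ell,\qquad \tilde Y(\tau+r)\ge Nc_0r/2-z>\ell .$$

Thus $\tau-r<s\le\tau+r$ and $\tilde Y(s)=\ell$. Put $j_0:=\Lambda(s)$. If $\tau-r<y_{[j]}\le s$, then $G_j\le\ell+z-1/2=0$. By Lemma 6(ii), all ranks up to $j_0$ have AML label zero, and every later rank $j$ has label $\mathbf 1\{G_j>0\}$. Also $K\ge j_0$. Otherwise $\tau-r<\hat x<y_{[K+1]}\le s$, which would contradict $G_{K+1}>0$.

Let $\Gamma_n^N:=N(y_{[j_0+n]}-s)$. By (5),

$$|G_{j_0+n}-(\Gamma_n^N-n+1)|\le2z\qquad\text{on }\Omega_N. \tag{A.4}$$

Let $\Pi_N(t)$ count the measurements in $W\cap(s,s+t/N]$. Consider its increments over finitely many disjoint bounded intervals. Given $\mathcal H_s$, they are produced by independent measurements, each of which falls in one of the intervals with probability $O(1/(Nw))=o(1)$. The conditional means converge in probability to $\rho$ times the lengths of the intervals. By the Poisson limit theorem, the increments converge in law to independent Poisson variables with these means. Hence, for each fixed $n_0$,

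$$(G_{j_0+1},\dots,G_{j_0+n_0})\Longrightarrow(X_1,\dots,X_{n_0}). \tag{A.5}$$

Next we control the later ranks. On $\Omega_N$, if $G_{j_0+n}<0$, then $y_{[j_0+n]}<\tau+r$ by Lemma 6, and $\Gamma_n^N\le n$ by (A.4). So $\Pi_N(n)\ge n$. Apply (9) given $\mathcal H_s$, on the event $\{\sup\lambda\le(1+\rho)/2\}$. This gives

$$\limsup_{N\to\infty}\ \mathbb P(G_{j_0+n}<0\text{ for some }n>n_0)\le Ce^{-cn_0}. \tag{A.6}$$

For $x\in\mathbb R^{n_0}$, let $k(x)$ be the smallest minimizer of $\sum_{n\le k}x_n$ over $0\le k\le n_0$. Let $d(x)$ count the $n$ for which $\mathbf 1\{x_n>0\}\ne\mathbf 1\{n>k(x)\}$. On $\Omega_N$ and outside the event in (A.6), relation (4) gives $j_0\le K\le j_0+n_0$, and therefore

$$D_N=d(G_{j_0+1},\dots,G_{j_0+n_0}).$$

Likewise $\mathcal D_\rho=d(X_1,\dots,X_{n_0})$ outside an event of probability at most $Ce^{-cn_0}$. The function $d$ is locally constant off finitely many hyperplanes, and $(X_1,\dots,X_{n_0})$ has a density. Apply the continuous mapping theorem to (A.5), then let $n_0\to\infty$. The last assertion follows from Proposition 7. ∎

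*Proof of Theorem 8(iii).* We first show that, for every $H>0$, the event

$$E:=\Big\{\bar v\le-H/\sqrt N,\ \ \sup_x|\Lambda(x)/N-F(x)|\le4/\sqrt N\Big\}$$

has probability bounded away from zero for large $N$, uniformly in $T$.

Let $\sigma^2=\mathbb Ev_1^2$ and $u=H/2+\sigma$. Let $\mathbb Q$ be the law under which the $v_i$ are independent with density

$$\phi_N(x):=\phi(x)\Big(1+\frac{\mathbf 1\{x<-u\}-\mathbf 1\{x>u\}}{\sqrt N\,\Phi(-u)}\Big).$$

For large $N$ this is a density. Its mean is at most $-2u/\sqrt N$, its second moment is $\sigma^2$, and its distribution function is within $1/\sqrt N$ of $\Phi$. By Chebyshev's inequality, the first condition in $E$ has $\mathbb Q$-probability at least $3/4$. By the DKW inequality, applied to each class with a count deviation of $3\sqrt N/2$, the second fails with $\mathbb Q$-probability at most $4e^{-9/2}$. Thus $\mathbb Q(E)\ge1/2$. Since $\int\phi_N^2/\phi=1+2/(N\Phi(-u))$, the Cauchy–Schwarz inequality gives

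$$\mathbb P(E)\ge\frac{\mathbb Q(E)^2}{\mathbb E[(d\mathbb Q/d\mathbb P)^2]}\ge\frac14e^{-2/\Phi(-u)}=:\beta .$$

Now suppose $\kappa\le b/\sqrt N$. There is $p_*\in\{0,1/2\}$ with $|p-p_*|\le2\kappa$. Let $F_*,g_*$ be the functions $F,g$ for the fraction $p_*$. Then $g_*$ is odd about the point $p_*$, $g_*'\le1$, and $F_*(p_*)=1/2$. Also

$$|F-F_*|\le2b/\sqrt N,\qquad |g-g_*|\le4b/\sqrt N .$$

Take $H':=(6+2b)/\phi(1)$ and $H:=H'+4+4b$. On $E$, for all $x$,

$$Y(x)/N=g(x)-\bar v-\big(\Lambda(x)/N-F(x)\big)\ge g_*(x)+H'/\sqrt N .$$

Integrating gives $L(p_*+t)>L(p_*-t)$ for all $t>0$, so $\hat x\le p_*$. From $Y(\hat x)=0$ we get $g_*(\hat x)\le-H'/\sqrt N$, and hence $\hat x\le p_*-H'/\sqrt N$. Since $F_*'\ge\phi(1)$ on $[p_*-1/2,p_*]$, for large $N$ we have

$$\frac{\Lambda(\hat x)}N\le\frac12-\frac{\phi(1)H'-4-2b}{\sqrt N}=\frac12-\frac2{\sqrt N}.$$

So ML assigns at least $N/2+2\sqrt N$ ones, whereas AML assigns at most $(N+1)/2$. Thus $D_N\ge\sqrt N$ on $E$.

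The final assertion of the theorem follows from (i), and from (iii) applied along a subsequence. ∎

*Proof of Theorem 9.* It suffices to bound $\mathbb P(K\notin\mathcal K_m)$. This probability is zero if $m\ge N$, so let $m<N$.

Fix $p_*\in\mathcal P$, and write $g_*,f_*,\mathcal L_*$ for the corresponding functions. There are at most two global minimizers of $\mathcal L_*$. Each is the largest or the smallest zero of $g_*$, and $f_*<1$ there. For $p_*\le1/2$ this is Lemma 3(i). For $p_*>1/2$ it follows from the symmetry $g_{1-p}(1-x)=-g_p(x)$, which is read off from (6).

All zeros of $g_*$ lie in $(-1/2,3/2)$. Around each global minimizer choose a closed interval $J\subset[-1,2]$, containing it in its interior, on which $f_*<1$. We claim that there are $\gamma>0$ and $\bar\rho<1$ such that the following hold whenever $|p-p_*|<\gamma$.

1. $f\le\bar\rho$ on each chosen interval.
2. If $e_N<\gamma$, then $\hat x$ lies in one of the chosen intervals.
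3. If $e_N<\gamma$ and $J$ surrounds the largest zero, then $G_j>0$ for all $y_{[j]}$ to the right of $J$. If $e_N<\gamma$ and $J$ surrounds the smallest zero, then $G_j<0$ for all $y_{[j]}$ to the left of $J$.

The first property follows by continuity. For the other two, $|g-g_*|\le2\gamma$, so (7) holds with $g_*$ in place of $g$ and $3\gamma$ in place of $e_N$. The third property follows because $g_*$ is bounded away from zero on the half-lines in question. For the second, $Y(\hat x)=0$ gives $\hat x\in[-1,2]$ when $\gamma<1/2$. On $[-1,2]$ we have

$$|(L(x)-L(0))/N-\mathcal L_*(x)|\le6\gamma ,$$

while outside the chosen intervals $\mathcal L_*$ exceeds its minimum by a fixed positive amount. This proves the claim.

Let $e_N<\gamma$, and recall that $A-1\le K\le B$. Suppose that $\hat x\in J$, where $J$ surrounds the largest zero. If $K<B$, then (4) and the third property show that $(K+1,B)$ is an inversion in $J$. So $B-K\le R(J)$. Suppose instead that $J$ surrounds the smallest zero. If $K\ge A$, then $(A,K)$ is an inversion in $J$. So $K-(A-1)\le R(J)$.

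In both cases $R(J)\le m$ implies $K\in\mathcal K_m$. By Lemma 5 and (8),

$$\mathbb P(K\notin\mathcal K_m)\le\mathbb P(e_N\ge\gamma)+\sum_J\mathbb P(R(J)>m)\le Ce^{-cm}+Ce^{-cN}\le2Ce^{-cm},$$

uniformly for $|p-p_*|<\gamma$. Finitely many such neighborhoods cover the compact set $\mathcal P$. ∎
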